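# Bounds On Expected Order Statistics Of Sequences That Match A Martingale At Every $d$ Dates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bertsimas, Natarajan and Teo bound the expected maximum of $n$ random variables from their means, variances and covariances, and apply the bounds to lookback options. We ask how far such bounds can be improved when the joint distribution at every $d$ dates is known and agrees with that of a single martingale, which starts at zero and has terminal variance at most one. Let $Z_d(n)$ be the supremum of the expected maximum over all data of this kind. Their mean-variance bound gives $Z_1(n)=\sqrt{n-1}$, and their semidefinite bound is $(1/\pi+o(1))\ln n$ in the worst case. We prove that $Z_2(n)$ has exact order $\ln n$ and is at most $(1/(\pi\sqrt2)+o(1))\ln n$. A third date halves the exponent of the logarithm: for $3\le d\le n$,
$$c\sqrt{\frac{\ln n}{\ln (d\ln n)}}\le Z_d(n)\le C\sqrt{\frac{\ln n}{\ln d}}.$$
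The two sides have the same order once $d$ exceeds a fixed positive power of $\ln n$. In particular, the worst case stays bounded only when $d$ is at least a fixed power of $n$. The same orders hold for the positive part of the $k$th order statistic, with $n/(n-k+1)$ in place of $n$.

## 1 Introduction

Let $\boldsymbol x=(x_1,\dots,x_n)$ record the change in a discounted asset price at $n$ dates, and put $x_0=0$. Write $x_{1:n}\le\dots\le x_{n:n}$ for the order statistics and
$$x^*=x_{n:n}^+=\max(x_0,\dots,x_n)$$
for the payoff of an at-the-money lookback option on this price. Bertsimas, Natarajan and Teo [4] bound the value of such an option in two ways. One uses moments at single dates, and the other uses moments at pairs of dates. Their expectation is taken under a martingale measure, but neither bound uses this property, which involves all the dates together.

In this paper, we study the bounds that use $d$ dates at a time. For finite signed measures on $\mathbb R^n$, write $\theta\equiv_d\nu$ if they have the same marginal on every set of at most $d$ coordinates. A *martingale measure* is a finite positive measure $\nu$ whose normalization makes $x_0,\dots,x_n$ a square-integrable martingale. Put $V(\nu)=\int x_n^2\,d\nu$. Positive combinations of martingale measures are martingale measures.

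**Definition 1** *The worst-case $d$-date bound on the $k$th order statistic is*
$$Z^{(d)}_{k:n}=\sup E_\theta[x_{k:n}^+],$$
*where the supremum is over probability measures $\theta$ such that $\theta\equiv_d\nu$ for some martingale measure $\nu$ with $V(\nu)\le1$. We write $Z_d(n)=Z^{(d)}_{n:n}$.*

No valid bound computed from $d$-date marginals, and valid for every distribution with those marginals, can have a smaller worst case. As in [4], prices are not required to be non-negative. The letters $c$ and $C$ denote positive constants, which are absolute unless stated otherwise.

### Some Known Bounds

For variables with mean zero and variance at most one, the bound of Arnold and Groeneveld [1], in the form given in [4, Eqs. (12) and (18)], is
$$E[x^*]\le\sqrt{n-1}. \tag{1}$$
At the other extreme, Dubins and Schwarz [6] showed that a martingale satisfies
$$E[x^*]\le\sqrt{E[x_n^2]}. \tag{2}$$
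Sharp bounds for martingales with given one-date marginals appear in [8].

The covariances of a martingale say that its increments are uncorrelated. For such data, the Rademacher–Menshov inequality (see [2]) bounds the semidefinite program [4, Eq. (24)] by $C\ln n$. Menshov's example shows that this order is attained for the Brownian covariances
$$Q_{st}=\min(s,t)/n. \tag{3}$$

Several authors have studied processes that resemble a martingale at a few dates. Berman [3] gives a sequence that is a martingale along every pair of dates but is not a martingale. Föllmer, Wu and Yor [7] construct, for every $d$, processes other than Brownian motion with its $d$-date marginals. The closest quantitative work we know is by Narayanan [12]. He shows that pairwise independent steps can produce the full logarithmic factor, while 4-wise independent steps satisfy Kolmogorov's inequality. Those hypotheses concern a few steps, and they do not determine the law of even one long partial sum. Ours concern the partial sums themselves. The bounds above leave $Z_d(n)$ between a constant and $C\ln n$ for $2\le d<n$.

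### Contributions

(a) In Section 2, we show that $Z_2(n)$ has order $\ln n$. For every martingale with covariances (3), its two-date marginals lower the semidefinite bound of [4] by at least 29% asymptotically. For some such martingales, they lower it by no more than a constant factor.

(b) In the same section, we determine $Z_d(n)$ for $3\le d\le n$ to within a factor of order $\sqrt{1+\ln\ln n/\ln d}$. Thus $Z_d(n)=(\ln n)^{1/2+o(1)}$ for each fixed $d\ge3$. For fixed $\gamma>0$ and $d\ge(\ln n)^\gamma$, the order is exactly $\sqrt{\ln n/\ln d}$.

(c) In Section 3, we transfer these orders to the $k$th order statistic. In Section 4, we deduce lower bounds on the cost of hedging a lookback option with claims on $d$ dates.

## 2 Bounds On Expected Highest Order Statistic

Repeating the last coordinate shows that $Z_d(n)$ is non-decreasing in $n$. A single fair step of size one gives $Z_d(n)\ge1/2$. Our main result is the following.

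**Theorem 1** *Let $n\ge2$.*

*(a) $Z_1(n)=\sqrt{n-1}$.*

*(b) $c\ln n\le Z_2(n)\le C\ln n$, and $\limsup_{n\to\infty}Z_2(n)/\ln n\le 1/(\pi\sqrt2)$.*

*(c) For $3\le d\le n$,*
$$c\sqrt{\frac{\ln n}{\ln (d\ln n)}}\le Z_d(n)\le C\sqrt{\frac{\ln n}{\ln d}}.$$

Part (a) restates (1). Indeed, the extremal distribution in [4] has identical one-date marginals, which are also those of a martingale with $x_1=\dots=x_n$. We prove the other upper bounds in Sections 2.1 and 2.2, and the lower bounds in Sections 2.3 to 2.5.

### 2.1 An Upper Bound For Three Or More Dates

Three dates suffice to observe a rise followed by a fall. This idea underlies Chentsov's tightness criterion (see [5]). We combine it with the counting of martingale oscillations used in variational inequalities such as Lépingle's [10]. The key point is that all time scales share one supply of oscillations.

**Theorem 2** *Let $d\ge3$ and $L=\lceil\ln n/\ln(d-1)\rceil$. Then $Z_d(n)\le\frac12+4\sqrt L$.*

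**Proof.** Let $\theta\equiv_d\nu$ be as in Definition 1, and put $b=d-1$. By repeating the last coordinate, assume $n=b^L$. For $0\le j<L$, divide $[0,n]$ into $b^j$ equal intervals, called the cells of generation $j$. The grid of a cell $I=[l,r]$ consists of the $d$ equally spaced dates from $l$ to $r$. Define
$$e(I)=\max_{t\text{ in the grid of }I}x_t-\max(x_l,x_r)\ge0.$$
Let $e_j$ be the largest $e(I)$ in generation $j$. Adding the grids of generation $j$ to the endpoints of its cells raises the maximum by at most $e_j$. Call a cell *marked* if $e(I)>\lambda$, and let $N_\lambda$ count the marked cells of all generations. Then
$$x^*\le x_n^++\sum_{j<L}e_j\le x_n^++\int_0^\infty\min(L,N_\lambda)\,d\lambda. \tag{4}$$
Each $e(I)$ depends on at most $d$ dates, so $E_\theta[N_\lambda]=E_\nu[N_\lambda]$.

Call an interval $[s,t]$ a *move* if $|x_t-x_s|>\lambda$. We claim that a marked cell containing $q$ marked cells, itself included, contains $q+1$ moves with disjoint interiors.

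To prove this by induction, split the cell at a grid date $t$ with $x_t>\max(x_l,x_r)+\lambda$. Every smaller cell inside it lies on one side of $t$. Suppose the two sides contain $q_1$ and $q_2$ marked cells, so that $q_1+q_2=q-1$. If $q_i=0$, that side is itself a move. Otherwise, the induction hypothesis applied to its maximal marked cells gives at least $q_i+1$ moves. The total is at least $q+1$, which proves the claim. Hence the path has at least $N_\lambda$ moves with disjoint interiors.

Put $\tau_0=0$, and let $\tau_{i+1}$ be the first $t>\tau_i$ with $|x_t-x_{\tau_i}|>\lambda/2$. For every move $[s,t]$, some $\tau_i$ lies in $(s,t]$. By optional stopping,
$$\frac{\lambda^2}{4}E_\nu[N_\lambda]\le E_\nu\sum_i\left(x_{\tau_{i+1}\wedge n}-x_{\tau_i\wedge n}\right)^2=V(\nu)\le1.$$
Since $E_\theta[x_n^+]\le1/2$, Eq. (4) gives
$$E_\theta[x^*]\le\frac12+\int_0^\infty\min(L,4/\lambda^2)\,d\lambda=\frac12+4\sqrt L.\qquad\blacksquare$$

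### 2.2 Covariance Information Versus Two-Date Information

We first evaluate the semidefinite bound of [4] asymptotically. This step is essentially classical: the example is Menshov's, and $1/\pi$ is the constant for triangular truncation [11]. We give a proof by a Calderón-type reproducing formula because Theorem 3 refines it.

**Proposition 1** *Uniformly over sequences with mean zero, uncorrelated increments and $E[x_n^2]\le1$, we have $\|x^*\|_2\le(1/\pi+o(1))\ln n$. Under mean zero and the covariances (3), the tight upper bound on $E[x_{n:n}]$ is $(1/\pi+o(1))\ln n$.*

**Proof.** Let $f(u)=\ln|(u-\frac12)/(u+\frac12)|$. This odd function is, up to sign, $\pi$ times the Hilbert transform of the indicator of a unit interval. Hence $\|f\|_2=\pi$.

Fix $\epsilon>0$. Choose a smooth, odd, compactly supported $\psi$ with $\int\psi f=1$ and $\beta:=\|\psi\|_2\le1/\pi+\epsilon$. In this subsection, constants may depend on $\psi$. Put
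$$\chi(u)=\psi(u-\tfrac12)-\psi(u+\tfrac12),\qquad p(u)=\frac1u\int_0^u\chi(v)\,dv.$$
The function $\chi$ is even and has integral zero. Thus $\chi$ and $p$ are smooth and supported in some $[-R,R]$ with $R\ge1$. Integration by parts gives
$$\int p=-\int\chi(u)\ln|u|\,du=\int\psi f=1.$$

Extend the path to the real line by $x(s)=x_{\lfloor s\rfloor}$ on $[0,n]$, and keep it constant on each side of this interval. Let $t=i+\frac12$, where $x_i=x^*$, and define
$$W(r)=\int p(u)\,x(t+ru)\,du,\qquad \mathcal E(r)=\frac1r\int\big(x(s+r)-x(s)\big)^2ds.$$
Since $(up(u))'=\chi(u)$,
$$-rW'(r)=\int\chi(u)\,x(t+ru)\,du=\int\psi(u)\big[x(t+ru+\tfrac r2)-x(t+ru-\tfrac r2)\big]du. \tag{5}$$
The right side is at most $\beta\sqrt{\mathcal E(r)}$ in absolute value. Uncorrelated increments give
$$E[\mathcal E(r)]=\frac1r\int\big(E[x(s+r)^2]-E[x(s)^2]\big)ds\le1.$$
At the two ends of the range of scales, we have $W(1/(2R))=x^*$ and
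$$|W(n)|\le B:=\frac{\|p\|_\infty}{n}\int_{-Rn}^{(R+2)n}|x(s)|\,ds,\qquad\|B\|_2\le C.$$
Put $T=\ln(2Rn)$. Integrating (5) against $dr/r$ and applying Minkowski's inequality, we obtain
$$\|x^*\|_2\le C+\beta T. \tag{6}$$
This proves the upper bound.

For the lower bound, put $v^{\omega}_j=1/(\pi(\omega-j+\frac12))$ for $1\le j\le n$. Then $\sum_{\omega\in\mathbb Z}v_i^\omega v_j^\omega=\delta_{ij}$. If $\omega$ is uniform on $\{1,\dots,n\}$, the second moment matrix of $v^\omega$ is therefore at most $I/n$. In particular, the partial sums of $E[v^\omega]$ are at most one in absolute value.

Take as increments $v^\omega-E[v^\omega]$ plus an independent centered Gaussian vector that brings their covariance matrix to $I/n$. The partial sums satisfy (3), and
$$E[x_{n:n}]\ge E[x_\omega]\ge\frac{E[\ln\omega]}{\pi}-1\ge\frac{\ln n-1}{\pi}-1.\qquad\blacksquare$$

Two-date marginals also record how much variance is accumulated at each price level. To use this, we let a barrier rise as the scale $r$ shrinks, and we charge $W(r)$ for overtaking it.

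**Theorem 3** $Z_2(n)\le\left(\dfrac1{\pi\sqrt2}+o(1)\right)\ln n$.

**Proof.** Let $\theta\equiv_2\nu$ be as in Definition 1. We keep the notation above and take expectations under $\theta$. For $u\ge0$, put
$$\ell(u)=2E[(x_n-u)^+]+\epsilon e^{-u},\qquad y(u)=\int_0^u\frac{dv}{\ell(v)}.$$
The function $\ell$ is positive, continuous and decreasing, and $\int_0^\infty\ell\le1+\epsilon$.

*Variance at given levels.* For a compact interval $J\subset[0,\infty)$, let $c_J$ be the nearest point projection onto $J$. Define $\mathcal E_J$ as $\mathcal E$, with $c_J(x(s))$ in place of $x(s)$. The convex function $\Phi(z)=2\int_J(z-u)^+du$ satisfies
$$\big(c_J(z')-c_J(z)\big)^2\le\Phi(z')-\Phi(z)-\Phi'(z)(z'-z).$$
Take $z=x(s)$ and $z'=x(s+r)$. The last term has mean zero because $\theta\equiv_2\nu$. Integration over $s$ gives
$$E[\mathcal E_J(r)]\le E[\Phi(x_n)]\le\int_J\ell. \tag{7}$$

*Localization.* Suppose that $J\supset[W(r)-\eta,W(r)+\eta]$ for some $\eta>0$. Then $|z-c_J(z)|\le(z-W(r))^2/\eta$ for all $z$. Since $\int p=1$, the Cauchy–Schwarz inequality gives
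$$\int_{-R}^R\big(x(t+ru)-W(r)\big)^2du\le2\|p\|_2^2\int_0^{2R}v\,\mathcal E(rv)\,dv.$$
Let $G(r)$ be $\|\chi\|_\infty$ times the right side, so that $E[G(r)]\le C$. Writing $x=c_J(x)+(x-c_J(x))$ in (5), we get
$$|rW'(r)|\le\beta\sqrt{\mathcal E_J(r)}+G(r)/\eta. \tag{8}$$

*The barrier.* Put $\eta=T^{2/3}$ and $\delta=T^{3/4}$, and fix $u>0$. For $0\le\tau\le T$, let $r_\tau=ne^{-\tau}$ and $w(\tau)=W(r_\tau)$. Define $a(\tau)$ by $y(a(\tau))=\tau y(u)/T$. Then $a(0)=0$, $a(T)=u$ and $a'=\ell(a)y(u)/T$. Put $J_\tau=[a(\tau),a(\tau)+\delta+2\eta]$.

On the event $\{B\le\eta,\ x^*\ge u+\eta+\delta\}$, the function $w-a$ crosses $[\eta,\eta+\delta]$. While it lies in this interval, Eq. (8) applies with $J=J_\tau$. Hence, on this event,
$$\delta=\int_0^T\mathbb 1\{\eta\le w-a\le\eta+\delta\}\,(w'-a')\,d\tau\le\int_0^T\left(\frac{\beta^2\mathcal E_{J_\tau}(r_\tau)}{4a'(\tau)}+\frac{G(r_\tau)}\eta\right)d\tau,$$
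where we used $z-a'\le z^2/(4a')$. By (7), $E[\mathcal E_{J_\tau}(r_\tau)]\le(\delta+2\eta)\ell(a(\tau))$. Markov's inequality and $P(B>\eta)\le C/\eta$ now give
$$P(x^*\ge u+\eta+\delta)\le\min\left(1,\frac q{y(u)}\right)+CT^{-5/12},\qquad q=\left(1+\frac{2\eta}\delta\right)\frac{\beta^2T^2}4. \tag{9}$$

*Integration.* By the Cauchy–Schwarz inequality and $dy=du/\ell$,
$$\int_0^\infty\min\left(1,\frac q{y(u)}\right)du\le\left(\int_0^\infty\ell\right)^{1/2}\left(\int_0^\infty\min(1,q/y)^2\,dy\right)^{1/2}\le\sqrt{2q(1+\epsilon)}.$$
Integrate (9) over $0<u<T^{5/4}$. By (6), the remaining tail contributes at most $\|x^*\|_2^2/T^{5/4}=o(T)$. Therefore
$$E[x^*]\le\beta T\sqrt{(1+\epsilon)/2}+o(T),$$
uniformly in $\theta$. Since $\epsilon$ is arbitrary, the theorem follows. ■

### 2.3 Completing A Process To A Martingale

Both lower bounds start from processes that have some drift. We remove the drift by adding paths that make one compensating jump and then stop.

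Let $X_0=0,X_1,\dots,X_n$ be a bounded process adapted to a filtration $(\mathcal F_t)$, where $\mathcal F_0$ need not be trivial. Put
$$\xi_t=X_t-X_{t-1},\qquad a_t=E[\xi_t\mid\mathcal F_{t-1}],\qquad A_t=\sum_{s\le t}|a_s|.$$
We call $A=A_n$ the *total drift*.

**Proposition 2** *Let $\theta$ be the law of $X$, and let $\alpha>0$. There is a martingale measure $\hat\theta\ge\theta$ with mass $2$ and bounded support such that*
$$V(\hat\theta)\le4E[X_n^2]+\frac6\alpha E[A(\alpha+A)^2]. \tag{10}$$

**Proof.** Put $\rho_t=1+\alpha/(\alpha+A_t)$. This sequence is predictable, starts at $2$, does not increase and stays above $1$. Enlarge the space with a time $\zeta\in\{1,\dots,n+1\}$ such that $P(\zeta>t\mid\mathcal F_n)=\rho_t/2$ for $0\le t\le n$. Define
$$J_t=-\frac{a_t\rho_t}{\rho_{t-1}-\rho_t},$$
with $J_t=0$ when $a_t=0$. Let $M_t=X_t$ for $t<\zeta$, and $M_t=X_{\zeta-1}+J_\zeta$ for $t\ge\zeta$.

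For every bounded $\mathcal F_{t-1}$-measurable $U$,
$$2E\big[U\,\mathbb 1\{\zeta\ge t\}(M_t-M_{t-1})\big]=E\big[U\big(\rho_t\xi_t+(\rho_{t-1}-\rho_t)J_t\big)\big]=0.$$
On $\{\zeta\ge t\}$ the past of $M$ equals that of $X$, and on $\{\zeta<t\}$ the increment of $M$ is zero. So $M$ is a martingale. Let $\hat\theta$ be twice its law. Since $\rho_n\ge1$, we have $\hat\theta\ge\theta$.

Next, $\rho_{t-1}-\rho_t\ge\alpha|a_t|/(\alpha+A)^2$. Hence $J_t$ is bounded, and
$$V(\hat\theta)=E\sum_t\big(\rho_t\xi_t^2+(\rho_{t-1}-\rho_t)J_t^2\big)\le2E\sum_t\xi_t^2+\frac4\alpha E[A(\alpha+A)^2].$$
Finally,
$$E\sum_t\xi_t^2=E\Big(X_n-\sum_ta_t\Big)^2+E\sum_ta_t^2\le2E[X_n^2]+3E[A^2],$$
and $A^2\le A(\alpha+A)^2/(4\alpha)$. These estimates give (10). ■

**Proposition 3** *Suppose that $\theta^\circ$ is a positive measure and that $\theta^\circ\equiv_d\sum_iw_i\theta_i$. Here the sum is finite, the $w_i$ are real, and the $\theta_i$ are laws as in Proposition 2. If $2\sum_i|w_i|\le m$ and $\sum_i|w_i|V(\hat\theta_i)\le v$, with $m,v>0$, then*
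$$Z_d(n)\ge\frac1{\sqrt{mv}}\int x^*\,d\theta^\circ.$$

**Proof.** Put
$$\nu=\sum_i|w_i|\hat\theta_i,\qquad\theta=\theta^\circ+\sum_i\big(|w_i|\hat\theta_i-w_i\theta_i\big).$$
Then $\nu$ is a martingale measure, $\theta\equiv_d\nu$ and $\theta\ge\theta^\circ$. Divide both measures by their common mass $m'\le m$, and multiply all coordinates by $\sqrt{m'/v}$. The resulting pair satisfies Definition 1, and the bound follows because $x^*\ge0$. ■

### 2.4 A Nearly Extremal Distribution For Two Dates

The construction uses a process with logarithmic peaks whose individual increments have the laws of a Lévy process. It is a Poisson version of Menshov's example. The scaling identity behind it is the simplest case of the Stein–Weiss theorem on Hilbert transforms of indicators [14].

**Theorem 4** $Z_2(n)\ge c\ln n$.

**Proof.** Since $Z_2(n)\ge1/2$, we may assume that $n$ is large. Let $m$ be the largest even integer not exceeding $\sqrt n$. Put $H=\ln m$ and $K=\lceil H^2\rceil$. For large $n$, we have $H\ge32$ and $1+K(m+1)\le n$. It suffices to work with $1+K(m+1)$ dates, arranged as one initial date followed by $K$ blocks of length $m+1$.

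*Step 1: Two processes with the same increment laws.* Give the points $\omega$ of a unit rate Poisson process on $\mathbb R$ independent fair signs $\sigma_\omega$. For $0\le t\le1$, put
$$Y(t)=\sum_\omega\sigma_\omega\ln\left|\frac{\omega}{\omega-t}\right|.$$
The sum converges in $L^2$ and has variance $\pi^2t$. The exponential formula for Poisson sums, followed by the substitution $\omega=s+(t-s)\omega'$, gives for $s<t$
$$E\big[e^{iu(Y(t)-Y(s))}\big]=e^{-(t-s)\Psi(u)},\qquad\Psi(u)=\int\left(1-\cos\Big(u\ln\Big|\frac{\omega}{\omega-1}\Big|\Big)\right)d\omega.$$
Let $Y'$ be the symmetric Lévy process with exponent $\Psi$. Each increment of $Y$ has the law of the corresponding increment of $Y'$. All moments of $Y'(1)$ are finite, because $\ln|\omega/(\omega-1)|$ belongs to $L^q$ for every finite $q\ge2$.

With probability $e^{-1/2}/8$, the interval $[\frac12,1]$ contains exactly one Poisson point $\omega$, this point has sign $+1$, and its distance from $m^{-1}\mathbb Z$ is at least $1/(4m)$. At the nearest $t\in m^{-1}\mathbb Z$, its contribution to $Y(t)$ lies in $[H,H+\ln4]$. Conditionally on this point, the other points contribute a variable with mean zero and variance at most $\pi^2$. By Chebyshev's inequality, that variable is at most $2\pi$ in absolute value with probability at least $3/4$. Hence
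$$P\big(|Y(i/m)-H|\le8\text{ for some }1\le i\le m\big)\ge1/20. \tag{11}$$

*Step 2: Blocks.* Fix a smooth function $g:\mathbb R\to[0,1]$ with period $2$ that vanishes on $\Gamma=[-\frac14,\frac14]$ and equals $1$ on $[\frac12,\frac32]$. We regard $\Gamma$ as an arc of the circle $\mathbb T=\mathbb R/2\mathbb Z$.

A *block with base $z$* uses a fresh copy of $Y'$ and an independent fair sign $\varepsilon$. Its values are
$$g\big(z+Y'(i/m)/H\big)\quad(1\le i\le m),\qquad\text{followed by}\quad g(z'),\qquad z'=z+(1+\varepsilon)Y'(1)/H.$$
The block is *returning* if $\varepsilon=-1$, in which case $z'=z$. To *replace* a returning block is to use a fresh copy of $Y$ in place of $Y'$.

Let $\Delta_z$ be the law of a replaced block minus the law of a returning block, both with base $z$. The one-date marginals of $\Delta_z$ vanish. Moreover,
$$\int_{\mathbb T}\Delta_z\,dz\equiv_20. \tag{12}$$
Indeed, if $z$ is uniform on $\mathbb T$, then $z+Y(s)/H$ is uniform and independent of $Y(t)-Y(s)$. The same is true for $Y'$, and the last date of the block corresponds to $s=0$.

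*Step 3: Exchanging blocks.* Define two laws.

- Under $\theta_1$, choose $z$ uniformly in $\Gamma$ and one of the $K$ block positions uniformly. The path is zero before that position, runs one block with base $z$, and then stays constant.
- Under $\theta_2$, choose $z$ uniformly in $\mathbb T$ and put $x_1=g(z)$. Run $K$ consecutive blocks. The first has base $z$, and each later block has as its base the value $z'$ of the preceding one.

Under $\theta_2$, each base is uniform on $\mathbb T$ and independent of the randomness in its own block. Obtain $\tilde\theta_1$ from $\theta_1$ by replacing its block whenever that block is returning. Obtain $\tilde\theta_2$ from $\theta_2$ by replacing every returning block whose base lies outside $\Gamma$.

Consider two dates that are not in the same block. Condition on the initial choices, all the signs $\varepsilon$, and the copies of $Y'$ in the non-returning blocks. This fixes all the bases, and the returning blocks are then independent. Replacement preserves their one-date marginals, so it preserves the joint law at the two dates.

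For two dates in the same block, the marginals of $\tilde\theta_1-\theta_1$ and $\tilde\theta_2-\theta_2$ are those of
$$\frac1K\int_\Gamma\Delta_z\,dz\qquad\text{and}\qquad\frac14\int_{\mathbb T\setminus\Gamma}\Delta_z\,dz,$$
respectively. By (12),
$$\tilde\theta_1+\frac4K\tilde\theta_2\equiv_2\theta_1+\frac4K\theta_2. \tag{13}$$
By (11) and $H\ge32$, we have $x^*=1$ with probability at least $1/40$ under $\tilde\theta_1$.

*Step 4: The variance.* For $\theta_1$ and $\theta_2$, use the filtration that reveals the initial choices at time zero and the arguments of $g$ as they occur. Within a block, these arguments form a martingale. The conditional variances of its increments sum to $(\pi^2+Y'(1)^2)/H^2$. Taylor's formula therefore bounds the drift of the block by $C(1+Y'(1)^2)/H^2$.

Under $\theta_1$, it follows that $\|A\|_3\le C/H^2$. The terminal value has second moment at most $C/H^2$, since $g(z)=0$ and $g$ is Lipschitz. Under $\theta_2$, we have $\|A\|_3\le1+CK/H^2\le C$, and the terminal value lies in $[0,1]$. Proposition 2 with $\alpha=1$ gives
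$$V(\hat\theta_1)\le C/H^2,\qquad V(\hat\theta_2)\le C.$$
Applying Proposition 3 to (13), we obtain $Z_2(n)\ge cH$. ■

### 2.5 A Nearly Extremal Distribution For $d$ Dates

We now encode trees as paths, as in the last-in-first-out queue representation of a branching process (see [9]). A critical random tree of height $h$ gives almost a martingale, with variance of order $h$. A single line of descent gives a path of height about $h/2$. We pass from the first to the second one generation at a time, and each generation will cost only bounded variance.

The tool is interpolation at sparse nodes, in the spirit of Špalek's dual polynomial for OR [13].

**Proposition 4** *Let $h\ge2$, $d\ge1$ and $\lambda_i=hi^4$ for $0\le i\le d$. There are real numbers $w_i$ with $|w_i|\le24\cdot2^{-i}/h^2$ such that every polynomial $P$ of degree at most $d$ satisfies*
$$P(0)+P'(0)-P(1)=\sum_{i=0}^dw_iP(\lambda_i).$$

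**Proof.** Let $L_0,\dots,L_d$ be the Lagrange basis for the nodes $0^4,\dots,d^4$, and let $z$ be complex with $|z|\le1$. Since $\prod_{k\ge1}(1+k^{-4})<3$, we have $|L_0(z)|\le3$. For $i\ge1$,
$$|L_i(z)|\le3\prod_{k\ne i}\frac{k^2}{|k^2-i^2|}\ \prod_{k\ne i}\frac{k^2}{k^2+i^2},$$
where $k$ runs over $1,\dots,d$. The first product equals $2(d!)^2/((d-i)!(d+i)!)$, which is at most $2$. The second is at most $2^{-(i-1)}$. Thus $|L_i(z)|\le12\cdot2^{-i}$ for all $i$. By Cauchy's estimate, every coefficient of $L_i$ satisfies the same bound.

Now $P(\lambda)=\sum_iP(\lambda_i)L_i(\lambda/h)$, so the identity holds with
$$w_i=L_i(0)+L_i'(0)/h-L_i(1/h).$$
Finally, $|w_i|\le12\cdot2^{-i}\sum_{r\ge2}h^{-r}\le24\cdot2^{-i}/h^2$. ■

**Theorem 5** *If $h,d\ge2$ are integers and $n\ge(hd)^{4h}$, then $Z_d(n)\ge c\sqrt h$.*

**Proof.** Put $N=hd^4$.

*Step 1: Trees and paths.* A tree of rank $0$ is a single leaf. A tree of rank $r\ge1$ is a root with $N$ ordered slots, each of which is empty or holds a tree of rank $r-1$. To a tree of rank $r$ we assign a list of $m_r$ increments, where $m_0=1$ and $m_r=N(1+m_{r-1})$.

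A leaf has the list $(-1)$. For $r\ge1$, concatenate the following lists over the slots of the root.

- An empty slot gives $-1/N$, followed by $m_{r-1}$ zeros.
- An occupied slot gives $1-1/N$, followed by the list of the tree that it holds.

By induction, the list of each slot sums to $-1/N$, and the list of each tree sums to $-1$.

The path of a tree of rank $h$ has first increment $+1$, followed by the list of the tree. It ends at zero and uses
$$1+m_h\le2(N+1)^h\le(hd)^{4h}$$
dates. Since the sum over a slot does not depend on its content, *the content of a slot affects the path only at the dates of that slot*.

*Step 2: An identity between marginals.* In a *critical* tree, the slots are occupied independently with probability $1/N$, by independent critical trees of the next lower rank. Number the generations from $0$ at the root.

For $0\le j\le h$, let $\theta_j$ be the law of the path of the following tree of rank $h$. In each of the generations $0,\dots,j-1$ there is one node, and it has exactly one child, in an independent uniform slot. The node in generation $j$ is the root of a critical tree.

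For $j<h$ and $0\le\lambda\le N$, define $\theta_{j,\lambda}$ in the same way, except that the slots of the node in generation $j$ are occupied with probability $\lambda/N$. Differentiating these occupation probabilities gives
$$\theta_{j,1}=\theta_j,\qquad\theta_{j,0}+\frac{\partial\theta_{j,\lambda}}{\partial\lambda}\Big|_{\lambda=0}=\theta_{j+1}.$$

Condition on the position of the node in generation $j$. Any $d$ dates meet at most $d$ of its slots, and the other slots do not affect the values at these dates. Hence every $d$-date marginal of $\theta_{j,\lambda}$ is a polynomial in $\lambda$ of degree at most $d$. All the nodes $\lambda_i$ of Proposition 4 lie in $[0,N]$. Applying that proposition and summing over $j$, we get
$$\theta_h\equiv_d\theta_0+\sum_{j=0}^{h-1}\sum_{i=0}^dw_i\,\theta_{j,\lambda_i}. \tag{14}$$

Under $\theta_h$, let $U_1,\dots,U_h\in\{1,\dots,N\}$ be the chosen slots. Just before the increment of the leaf, the path has value $1+\sum_i(1-U_i/N)$. Therefore
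$$E_{\theta_h}[x^*]\ge h/4. \tag{15}$$

*Step 3: The drift.* Let $D$ be the number of nodes in generation $h$. Under $\theta_{j,\lambda}$, reveal the initial line of descent at time zero, and then reveal the path one date at a time. The total drift has the following parts.

- The first increment contributes $1$.
- The first increments of the slots of each of the first $j$ nodes contribute at most $2$ per node.
- The first increments of the slots of the node in generation $j$ contribute $|\lambda-1|$ in total.
- Each node in generation $h$ contributes $1$.

Every other increment has conditional mean zero. It is either known to be zero, or it is a fresh Bernoulli variable with parameter $1/N$, minus $1/N$. Consequently,
$$A\le2h+\lambda+D\quad\text{under }\theta_{j,\lambda},\qquad A=1+D\quad\text{under }\theta_0. \tag{16}$$

Let $F_r$ be the generating function of the size of generation $r$ in a critical tree. The offspring law has mean $1$, and its second and third factorial moments are at most $1$. The chain rule gives $F_r'(1)=1$ and
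$$F_r''(1)\le F_{r-1}''(1)+1,\qquad F_r'''(1)\le F_{r-1}'''(1)+3F_{r-1}''(1)+1.$$
Hence $F_r''(1)\le r$ and $F_r'''(1)\le2r^2$. Compose once more with the binomial offspring law of mean $\lambda$. The first three factorial moments of $D$ under $\theta_{j,\lambda}$ are then at most
$$\lambda,\qquad\lambda^2+\lambda h,\qquad\lambda^3+3\lambda^2h+2\lambda h^2.$$
In particular, $E[D^3]\le C\lambda(h+\lambda)^2$.

*Step 4: The variance.* All the paths end at zero. By (16), Proposition 2 with $\alpha=h+\lambda$ gives
$$V(\hat\theta_{j,\lambda})\le C(h+\lambda)^2.$$
Under $\theta_0$, we have $E[A]=2$ and $E[A^3]\le Ch^2$. The choice $\alpha=h$ therefore gives the stronger estimate
$$V(\hat\theta_0)\le12\big(hE[A]+E[A^3]/h\big)\le Ch.$$
The absolute values of the coefficients in (14) sum to at most $1+48/h\le25$. Also,
$$V(\hat\theta_0)+\sum_{j,i}|w_i|\,V(\hat\theta_{j,\lambda_i})\le Ch+Ch\sum_{i\ge0}2^{-i}(1+i^4)^2\le Ch.$$
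Proposition 3 and (15) now give $Z_d(n)\ge c\sqrt h$. ■

To complete the proof of Theorem 1(c), take $h=\lfloor\ln n/(4\ln(d\ln n))\rfloor$. Then $h\le\ln n$. If $h\ge2$, we have $(hd)^{4h}\le n$, and Theorem 5 applies. If $h<2$, the bound follows from $Z_d(n)\ge1/2$.

### 2.6 Extension To Prescribed Covariances

The lower bounds can be realized with the covariances for which we evaluated the semidefinite program.

**Proposition 5** *The lower bounds in Theorem 1(b) and (c) remain valid, with a smaller constant, when the martingale is required to have the covariances (3).*

**Proof.** Take a pair $\theta\equiv_d\nu$ as in Definition 1 on $n'=\lfloor n/2\rfloor$ dates. Delay both paths by an independent uniform element of $\{0,\dots,n'-1\}$, and keep them constant after they end. Each of the $n$ increments now has variance at most $1/n'\le3/n$. Divide the paths by $\sqrt3$.

Add to both paths an independent walk with independent symmetric two-point steps, chosen to bring every increment variance to $1/n$. These operations preserve the martingale property and the relation $\equiv_d$. By Jensen's inequality, adding the walk does not decrease $E[x^*]$.

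The restricted supremum is therefore at least $Z_d(n')/\sqrt3$, which has the required order. When $d>n'$, the claimed lower bound is of constant order, and $Z_d(n')\ge1/2$ suffices. ■

## 3 Bounds On Expected $k$th Order Statistic

The general order statistic reduces to the highest one on a shorter sequence.

**Theorem 6** *For all $d\ge1$ and $1\le k\le n$, with $r=n-k+1$,*
$$Z_d(\lfloor n/r\rfloor)\le Z^{(d)}_{k:n}\le\frac e{e-1}\,Z_d(\lceil n/r\rceil).$$

**Proof.** For the lower bound, take a pair as in Definition 1 on $\lfloor n/r\rfloor$ dates. Repeat each coordinate $r$ times, and fill any remaining dates with the last value. The $k$th order statistic of the new sequence equals the highest order statistic of the old one.

For the upper bound, draw $q=\lceil n/r\rceil$ dates uniformly with replacement, independently of $\boldsymbol x$, and sort them. For every draw, the sampled sequence satisfies Definition 1. The positive part of its maximum therefore has expectation at most $Z_d(q)$. For a fixed path, the sample contains one of the $r$ largest coordinates with probability at least $1-(1-r/n)^q\ge1-1/e$. Hence $(1-1/e)E_\theta[x_{k:n}^+]\le Z_d(q)$. ■

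## 4 Application In Option Pricing

Consider a market that prices claims by a martingale law $\nu$ with terminal variance $\sigma^2$. By (2), the lookback payoff $x^*$ is worth at most $\sigma$.

A *$d$-date hedge* is a finite sum of $\nu$-integrable claims, each depending on at most $d$ dates, that pays at least $x^*$ on every path. The inequality $x^*\le z+\sum_i(x_i-z)^+$ for $z\ge0$, on which the mean-variance bound of [4] rests, is a one-date hedge. Quadratic majorants, as used in its semidefinite program, are two-date hedges.

**Corollary 1** *For $2\le d\le n$, there is a bounded martingale market with covariances $\sigma^2\min(s,t)/n$ in which every $d$-date hedge of $x^*$ costs at least $c\,\sigma\ln n$ if $d=2$, and at least $c\,\sigma\sqrt{\ln n/\ln(d\ln n)}$ if $d\ge3$.*

**Proof.** Take the pair $\theta\equiv_d\nu$ built in Section 2.4 or 2.5, or the single fair step when the claimed bound is of constant order. Modify it as in Proposition 5 and scale it by $\sigma$. Both measures have bounded support. For any $d$-date hedge $\Pi$,
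$$E_\nu[\Pi]=E_\theta[\Pi]\ge E_\theta[x^*].\qquad\blacksquare$$

Since the examples are bounded, prices are positive if the initial price is large enough. How large it must be depends on $n$ and $d$. We make no claim for non-negative prices with a fixed ratio of $\sigma$ to the initial price.

## 5 Summary

We measured how much the bounds of [4] can gain from richer information about a martingale, in the worst case over martingales with a given terminal variance. One date at a time gives order $\sqrt n$. Two dates give order $\ln n$, with a smaller constant than covariances alone. Any fixed number of dates from three upward gives $(\ln n)^{1/2+o(1)}$. Once $d$ is at least a fixed power of $\ln n$, the order is $\sqrt{\ln n/\ln d}$.

Two questions remain open. For fixed $d\ge3$, our upper and lower bounds differ by a factor of order $\sqrt{\ln\ln n}$. For $d=2$, we have not determined the asymptotic constant.
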